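# Shortfall Risk Models When the Decision Maker Is Preference Robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delage, Guo and Xu evaluate a position by its largest shortfall risk over a set of convex loss functions. They learn this set from comparisons with sure amounts and leave open how to use comparisons between two risky positions. They also observe that the robust measure may fail to be elicitable. We show that these two issues are linked. Consider $K$ arbitrary comparisons between finitely supported losses in $[-D,D]$, to be fitted within a tolerance $\delta$. Fitting is strongly NP-hard for every class of normalized, translation invariant, mixture-continuous elicitable measures that contains the convex shortfall measures. For the robust measures themselves, $O(K^2D/\delta)$ linear programs either refute the data or produce a measure that fits within $\delta$ and dominates every exact fit. A running time polynomial in $\log(D/\delta)$ is impossible for this class unless P = NP. Finally, we attach penalties to the loss functions, which amounts to requiring of a law invariant convex risk measure only that mixtures of acceptable positions be acceptable. The fitting problem, with $\delta$ in binary, is then polynomial-time equivalent to approximating the value of a discounted robust Markov decision process with $s$-rectangular polyhedral ambiguity.

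**Key words.** Utility-based shortfall risk measure, preference robust optimization, pairwise comparisons, elicitability, betweenness, robust Markov decision process.

## 1 Introduction

A risk measure used in optimization should reflect the preferences of the person who bears the risk. We describe a position by its loss, and call a finitely supported random loss a *lottery*. For a convex non-decreasing loss function $l$ with $l(0)=0$, the shortfall risk of a lottery $X$ is

$$\mathrm{SR}_l(X):=\inf\{t:\mathbb E[l(X-t)]\le 0\}.\tag{1.1}$$

Since $l$ is rarely known, Delage, Guo and Xu [5] replace it by a set $L$ and study the preference robust shortfall risk

$$\text{(PRSR)}\qquad \mathrm{SR}_L(X):=\sup_{l\in L}\mathrm{SR}_l(X).\tag{1.2}$$

Comparing a lottery with a sure amount imposes a linear constraint on $l$, and they obtain linear programming formulations from such information.

The most basic preference information, however, is a choice between two risky positions. Armbruster and Delage [1] handle such choices for expected utility, and Delage and Li [6] for convex risk measures. Section 3 of [5] points out that they are harder to use for shortfall risk, and leaves the matter there. The recent extension to prospect theory [24] designs its questions so that the answers remain linear constraints. Proposition 2.2 of [5] raises a second concern: $\mathrm{SR}_L$ need not be a shortfall measure, so robustness may cost elicitability.

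In this paper we show that the second phenomenon is the way out of the first difficulty. The motivating examples of [5] are a person who hesitates between loss functions and a group that disagrees about them. We therefore let the *answers* come from a measure of the form (1.2), with $L$ unknown. We also treat a version in which less credible loss functions carry a penalty. Both models contain every single shortfall measure, so their worst-case bounds remain valid under the assumptions of [5].

Our results are organized by two conditions on mixtures of distributions, which underlie Weber's characterization of shortfall risk [21]:

- **(A)** the set $\{X:\rho(X)\le0\}$ is closed under mixtures;
- **(R)** the set $\{X:\rho(X)>0\}$ is closed under mixtures.

Together they express the betweenness property of Chew [3] and Dekel [4] at level zero. An elicitable functional has convex level sets [9]. If it is continuous along mixtures, it is therefore monotone along them and satisfies both conditions. The measures (1.2) retain (A).

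The following table gives the complexity of fitting arbitrary comparisons of lotteries in $[-D,D]$ within a tolerance $\delta$.

| Class of risk measures | Complexity |
|---|---|
| Law invariant and convex | Linear programming [6] |
| The same with (A), or equivalently penalized PRSR | Polynomial in $D/\delta$ (Theorem 3.2). Equivalent to robust MDPs for binary $\delta$ (Theorem 4.1) |
| PRSR | Polynomial in $D/\delta$ (Theorem 3.2). NP-hard for binary $\delta$ (Theorem 5.2) |
| Convex shortfall, or any larger normalized translation invariant class with (A) and (R) | Strongly NP-hard (Theorem 5.1) |

Unless P = NP, the last row excludes an efficient treatment of general comparisons in the original model, and in every enlargement of it that keeps betweenness. The middle rows provide one once (R) is dropped. The second row also shows that a one-period elicitation problem has exactly the difficulty of infinite-horizon robust dynamic programming, which includes Shapley's stochastic games [17].

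Preferences given by a worst case over utility functions are familiar from cautious expected utility [2]. The closest algorithmic results that we know concern quasi-concave choice functions [23] and convex preferences [15]. Those procedures work through the alternatives in order of rank. Here translation invariance ties all risk levels together and leads to a fixed point problem. Separating the values at the elicited lotteries from their interpolation follows [6], and our iteration is the usual propagation method for constraints closed under maxima [11]. Other borrowed tools are credited where they are used.

Section 2 introduces the models and an interpolation formula. Section 3 gives the algorithm, Section 4 the equivalence with robust Markov decision processes (MDPs), and Section 5 the hardness results. Section 6 concludes. Two technical lemmas are proved in the appendix.

## 2 Robust shortfall risk measures as models of preference

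We write $[X]$ for the law of $X$, so that $[c]$ is the point mass at $c$, and we put $\pi_X(y):=\mathbb E(X-y)^+$.

**Definition 2.1** *Let $\mathcal L$ consist of the convex non-decreasing $l:\mathbb R\to\mathbb R$ with $l(0)=0$ and $l(y)<0$ for $y<0$. The worst-case and the penalized classes are*

$$\mathcal R_w:=\{\mathrm{SR}_L:\emptyset\ne L\subseteq\mathcal L\},\qquad 
\mathcal R_p:=\Big\{\sup_{l\in\mathcal L}\big(\mathrm{SR}_l-\alpha(l)\big):\ \alpha:\mathcal L\to[0,\infty],\ \inf\alpha=0\Big\}.$$

Up to additive constants, $\mathcal L$ is the set used in [5]. The function $t\mapsto\mathbb E[l(X-t)]$ is non-increasing and has $\mathrm{SR}_l(X)$ as its only zero [5, Lemma 2.3].

We have $\mathcal R_w\subseteq\mathcal R_p$, and both classes are closed under suprema. Their members are law invariant convex risk measures with $\rho(X+c)=\rho(X)+c$ and $\mathbb EX\le\rho(X)\le\max X$. They satisfy (A), because $\rho(X)\le0$ means that $\mathbb E[l(X-\alpha(l))]\le0$ whenever $\alpha(l)<\infty$.

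**Definition 2.2** *The data are comparisons $X_k\preceq Y_k$, $k=1,\dots,K$, of lotteries in $[-D,D]$. A measure $\rho$ is $\delta$-consistent if $\rho(X_k)\le\rho(Y_k)+\delta$ for all $k$, and consistent if this holds with $\delta=0$.*

*Given rational data and a rational $\delta\in(0,D]$, the problem $\mathrm{FIT}(\mathcal R)$ asks for a true statement among the following two: "no member of $\mathcal R$ is consistent" and "some member of $\mathcal R$ is $\delta$-consistent".*

*A $\delta$-envelope is a $\delta$-consistent member of $\mathcal R$ that dominates every consistent member.*

Our lower bounds concern FIT, while our algorithms also return a $\delta$-envelope. Let $\varrho^\delta$ be the supremum of the $\delta$-consistent members of $\mathcal R$, so that $\varrho:=\varrho^0$ is the preference robust risk measure. Every $\delta$-envelope lies between $\varrho$ and $\varrho^\delta$ at every lottery.

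We first treat upper bounds $\rho(X_k)\le t_k$. Put $X_0:=0$, $t_0:=0$ and

$$\Lambda_w:=\Big\{\lambda\in\mathbb R^{K+1}:\sum_{j=0}^K\lambda_j=1,\ \lambda_1,\dots,\lambda_K\ge0\Big\},\qquad \Lambda_p:=\{\lambda\in\Lambda_w:\lambda_0\ge0\}.$$

In Sections 2 and 3, $(\mathcal R,\Lambda)$ stands for either $(\mathcal R_w,\Lambda_w)$ or $(\mathcal R_p,\Lambda_p)$. Let $\mathcal Y(t)$ be the union of the supports of $X_j-t_j$, $j=0,\dots,K$. Consider the inequalities

$$\pi_{Y-s}(y)\le\sum_{j=0}^K\lambda_j\,\pi_{X_j-t_j}(y),\qquad y\in\mathcal Y(t).\tag{2.3}$$

**Proposition 2.1 (Largest measure under given bounds)**

*(i) For $\lambda\in\Lambda$, (2.3) holds if and only if $\mathbb Ef(Y-s)\le\sum_j\lambda_j\mathbb Ef(X_j-t_j)$ for every convex non-decreasing $f$.*

*(ii) Suppose that $t_k\ge\mathbb EX_k$ for all $k$. Then*

$$\rho_t(Y):=\min\{s:\ \text{(2.3) holds for some }\lambda\in\Lambda\}\tag{2.4}$$

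*is the largest member of $\mathcal R$ with $\rho(X_k)\le t_k$ for all $k$.*

**Proof.** Part (i) adapts an argument of [7]. As a function of $y\in\mathbb R$, the right side of (2.3) is piecewise linear with knots in $\mathcal Y(t)$. It has slope $-1$ before the first knot and vanishes after the last. The left side is convex with slopes in $[-1,0]$. Hence (2.3) extends to all real $y$. On a finite set, any convex non-decreasing $f$ agrees with a constant plus a non-negative combination of functions $(\cdot-y)^+$. Since $\sum_j\lambda_j=1$, the inequality for $f$ follows. The converse is immediate.

Part (ii). Let $\rho\in\mathcal R$ satisfy the bounds, and let $(s,\lambda)$ satisfy (2.3). In the penalized case, take $l$ with $\alpha(l)<\infty$ and put $f:=l(\cdot-\alpha(l))$. Then $\mathbb Ef(X_j-t_j)\le0$ for $j=0,\dots,K$. By (i), $\mathbb Ef(Y-s)\le0$, and so $\rho(Y)\le s$. For $\mathcal R_w$ we use $f=l\in L$. The term $j=0$ then vanishes, so the sign of $\lambda_0$ is irrelevant.

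Define $\bar\rho\in\mathcal R$, in the respective cases, by

$$L:=\{l\in\mathcal L:\mathrm{SR}_l(X_k)\le t_k\ \forall k\},\qquad \alpha(l):=\max_{0\le j\le K}\big(\mathrm{SR}_l(X_j)-t_j\big).$$

The identity function belongs to $L$ and has penalty zero. Thus $\bar\rho$ is well defined, and it satisfies the bounds. It remains to show that $\bar\rho(Y)>s$ whenever $s$ is infeasible in (2.4). For such an $s$, Farkas' lemma gives $f=\sum_{y\in\mathcal Y(t)}c_y(\cdot-y)^+$, with $c_y\ge0$, such that

$$\mathbb Ef(Y-s)>\sup_{\lambda\in\Lambda}\sum_j\lambda_j\mathbb Ef(X_j-t_j).\tag{2.5}$$

For $\Lambda_w$, the supremum can be finite only if $\mathbb Ef(X_k-t_k)\le f(0)$ for all $k$, and it then equals $f(0)$. For small $\varepsilon>0$, the function $l(y):=f(y)-f(0)+\varepsilon y$ belongs to $L$ and has $\mathrm{SR}_l(Y)>s$.

For $\Lambda_p$, choose $c$ strictly between the two sides of (2.5). Since $c>f(0)$ and $f$ is unbounded, $f(z)=c$ for some $z>0$. The function $l:=f(\cdot+z)-c$ belongs to $\mathcal L$, and it satisfies $\alpha(l)<z$ and $\mathrm{SR}_l(Y)>s+z$. In both cases $\bar\rho(Y)>s$. ■

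As far as finite data are concerned, the penalized class has a purely axiomatic description.

**Corollary 2.1** *Let $\mathcal R_a$ consist of the law invariant convex risk measures on the bounded random variables of an atomless space that satisfy $\rho(0)=0$ and (A). Then $\mathcal R_a$ and $\mathcal R_p$ give the same problem FIT and the same functions $\varrho^\delta$ on lotteries.*

**Proof.** Clearly $\mathcal R_p\subseteq\mathcal R_a$. Let $\rho\in\mathcal R_a$ be $\delta$-consistent. Law invariant convex risk measures are monotone for the increasing convex order ([8, Section 4.5], [12]). In particular, $t_k:=\rho(X_k)\ge\mathbb EX_k$. If (2.3) holds with $\lambda\in\Lambda_p$, then $Y-s$ is dominated in this order by a mixture of acceptable lotteries, so $\rho(Y)\le s$. Thus $\rho\le\rho_t$. Moreover $\rho_t(X_k)\le t_k\le\rho_t(Y_k)+\delta$, so $\rho_t$ is $\delta$-consistent. ■

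Condition (A) improves on the bound of [6] already for one comparison. Let $[X]=\frac14[1]+\frac34[-1]$ and $[Y]=\frac12[X]+\frac12[0]$, and suppose that $X\preceq0$. Both of our classes give $\varrho(Y)\le0$. Conditional value at risk at level $1/2$ is also consistent with the comparison, yet it assigns $Y$ the risk $1/4$.

## 3 Tractable formulation with arbitrary comparisons

A general comparison is an upper bound whose right side is unknown. The next result identifies the right sides that matter.

**Theorem 3.1** *Let $\mathcal T:=\{t\in\mathbb R^K:\mathbb EX_k\le t_k\le\rho_t(Y_k)\ \forall k\}$. Some member of $\mathcal R$ is consistent if and only if $\mathcal T\neq\emptyset$. In that case $\mathcal T$ has a greatest element $t^*$, we have $t^*_k=\varrho(Y_k)$, and $\varrho=\rho_{t^*}$ is itself consistent.*

**Proof.** If $t\in\mathcal T$, then $\rho_t(X_k)\le t_k\le\rho_t(Y_k)$, so $\rho_t$ is consistent. Conversely, let $\rho$ be consistent and put $t_k:=\rho(Y_k)$. Then $\mathbb EX_k\le\rho(X_k)\le t_k$. Proposition 2.1 gives $\rho\le\rho_t$, and hence $t\in\mathcal T$.

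The supremum $\varrho$ of the consistent members belongs to $\mathcal R$ and is consistent. Applying the preceding step to it gives $t^*\in\mathcal T$ and $\varrho\le\rho_{t^*}\le\varrho$. Finally, every $t\in\mathcal T$ satisfies $t_k\le\rho_t(Y_k)\le\varrho(Y_k)=t_k^*$. ■

We approach $t^*$ from above.

**Algorithm 1** Computing a $\delta$-envelope

1. Set $t_k\leftarrow D$ for all $k$.
2. If $t_k\le\rho_t(Y_k)+\delta$ for all $k$, return $\rho_t$.
3. Otherwise choose a violating $k$ and set $t_k\leftarrow t_k-\delta$.
4. If $t_k<\mathbb EX_k$, report that no member is consistent. Otherwise go to step 2.

**Theorem 3.2** *For $\mathcal R_w$ and for $\mathcal R_p$, Algorithm 1 either correctly reports inconsistency or returns a $\delta$-envelope. It solves $O(K^2D/\delta)$ linear programs of polynomial size.*

**Proof.** Let $\rho$ be consistent. We claim that $\rho(Y_j)\le t_j$ for all $j$ throughout the run. This holds initially. While it holds, $\rho(X_j)\le t_j$ for all $j$, so $\rho\le\rho_t$. The index chosen in step 3 therefore satisfies $\rho(Y_k)\le\rho_t(Y_k)<t_k-\delta$, and the claim survives the update.

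Since $\mathbb EX_k\le\rho(Y_k)$, step 4 cannot stop the run when a consistent member exists. A measure returned in step 2 dominates every consistent member and satisfies $\rho_t(X_k)\le t_k\le\rho_t(Y_k)+\delta$.

Until the run stops, the coordinates stay in $[-D,D]\cap(D-\delta\mathbb Z)$. There are thus at most $2KD/\delta+1$ updates, and all numbers have polynomial length. Step 2 evaluates (2.4) $K$ times. Each evaluation is a linear program once variables are introduced for the positive parts. ■

The envelope is computed once and serves for every later decision problem. For a loss $c(x,\xi)$ with $P(\xi=\xi_i)=p_i$, its minimization over $x\in\mathcal X$ reads

$$\min_{x\in\mathcal X,\ s,\ \lambda\in\Lambda}\ s\quad\text{s.t.}\quad\sum_ip_i\big(c(x,\xi_i)-s-y\big)^+\le\sum_{j=0}^K\lambda_j\pi_{X_j-t_j}(y),\quad y\in\mathcal Y(t).\tag{3.6}$$

This is a linear program when $\mathcal X$ is a polytope and $c(\cdot,\xi_i)$ is a maximum of affine functions. Its value lies between the optimal preference robust risks under $\varrho$ and under $\varrho^\delta$.

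**Remark 3.1** Algorithm 1 also accepts observed decisions. Suppose that $X_k$ was chosen as optimal in a problem of the type just described, with losses in $[-D,D]$. Replace $\rho_t(Y_k)$ in step 2 by the value of (3.6) for that problem. The proof is unchanged if $\rho(Y_k)$ is read as the least risk available in the problem.

## 4 Equivalence with robust Markov decision processes

### 4.1 Problem set-up

An $s$-rectangular polyhedral robust MDP [22] has finitely many states $k$ and actions $a$. Each pair $(k,a)$ has its own finite set $J_{ka}$ of transitions. Transition $j$ pays $r_j$ and leads to the state $\operatorname{succ}(j)$. Put $J_k:=\bigcup_aJ_{ka}$. For each $k$, a list of rational linear inequalities describes a non-empty polytope $P_k$ of vectors $(p_j)_{j\in J_k}$ whose restriction to each $J_{ka}$ is a probability vector. Define

$$g_k(t):=\min_{p\in P_k}\max_a\sum_{j\in J_{ka}}p_jt_j.\tag{4.7}$$

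For a discount factor $\gamma\in[0,1)$, the value $v^*$ is the fixed point of the monotone contraction

$$T_k(v):=g_k\big((r_j+\gamma v_{\operatorname{succ}(j)})_j\big).$$

By the minimax theorem, this is the usual robust Bellman operator with randomized actions. The problem RMDP asks for $v^*$ within $\varepsilon$, with all data, including $\gamma$ and $\varepsilon$, in binary. Shapley's games are the case in which $P_k$ is parametrized by the mixed action of an opponent. We refer to [19] for the complexity of robust MDPs, and to [14] for a recent quasi-polynomial algorithm for turn-based stochastic games.

**Theorem 4.1** *$\mathrm{FIT}(\mathcal R_p)$ and RMDP are equivalent under polynomial-time Turing reductions. More precisely:*

*(i) One call to RMDP, with $K+1$ states, yields either a correct report of inconsistency or a $\delta$-envelope in $\mathcal R_p$.*

*(ii) RMDP reduces to $\mathrm{FIT}(\mathcal R)$ for every class with $\mathcal R_w\subseteq\mathcal R\subseteq\mathcal R_p$.*

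### 4.2 From comparisons to a robust MDP

**Proof of Theorem 4.1(i).** Strassen's theorem [18] says that $\mathbb Ef(V)\le\mathbb Ef(W)$ for all convex non-decreasing $f$ if and only if the lotteries $V$ and $W$ can be coupled so that $V\le\mathbb E[W\mid V]$. Luedtke [13] uses it in a similar way to linearize dominance constraints.

Take the states $0,\dots,K$, where state $0$ is absorbing and pays nothing. In state $k\ge1$, the actions are the outcomes $y$ of $Y_k$. The transitions of action $y$ are the pairs $(j,x)$, where $0\le j\le K$ and $x$ is an outcome of $X_j$. The pair $(j,x)$ leads to state $j$. Let $P_k$ consist of the transition probabilities $p_{y,j,x}$ that satisfy

$$\sum_yP(Y_k=y)\,p_{y,j,x}=\lambda_jP(X_j=x)\quad\forall j,x,\qquad\text{where }\lambda_j:=\sum_{y,x}P(Y_k=y)\,p_{y,j,x}.$$

These constraints are linear, and always choosing $j=0$ is feasible. They describe the couplings of $Y_k$ with mixtures of the $X_j$. Put

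$$G_k(t):=\min_{p\in P_k}\max_y\sum_{j,x}p_{y,j,x}(y-x+t_j).\tag{4.8}$$

The map $G$ is monotone. By Strassen's theorem and Proposition 2.1, $G_k(t)=\rho_t(Y_k)$ whenever $t_j\ge\mathbb EX_j$ for all $j$.

Choose $\gamma:=1-\delta/(4D)$ and the rewards $\gamma(y-x)+(1-\gamma)D$. On the states $k\ge1$, the Bellman operator is then $T(v)=\gamma G(v)+(1-\gamma)D$. One call to RMDP gives a vector $t$ with $v^*\le t\le v^*+\delta/2$.

Let $\rho$ be consistent and put $u_k:=\rho(Y_k)$. Then $u\le D$, and $u\le G(u)$ by the proof of Theorem 3.1. So $u\le T(u)$, and iterating $T$ gives $u\le v^*\le t$. If $t_k<\mathbb EX_k$ for some $k$, we may therefore report inconsistency. Otherwise $\rho_t$ dominates every consistent member, and

$$\rho_t(X_k)\le t_k\le\gamma\rho_t(Y_k)+(1-\gamma)D+\delta/2\le\rho_t(Y_k)+\delta,$$

because $\rho_t(Y_k)\ge-D$. ■

### 4.3 From a robust MDP to comparisons

The converse rests on the fact that the special operators (4.8) can imitate every operator (4.7).

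**Lemma 4.1 (Simulation)** *Given the sets $J_{ka}$, the polytopes $P_k$, and rationals $\eta\in(0,1)$ and $R>0$, one can construct in polynomial time a lottery $X_j$ for each transition and a lottery $Y_k$ for each state such that*

$$\mathbb E\big[(X_j+1)+2(X_j+1)^+\big]\le0\tag{4.9}$$

*and the following hold for every $t$ with entries in $[-1,1]$.*

*(a) If $\rho\in\mathcal R_p$ and $\rho(X_j)\le t_j$ for all $j\in J_k$, then $\rho(Y_k)\le g_k(t)$.*

*(b) Let $W$ be a lottery in $[-R,R]$ with $\mathbb EW\le0$. The largest $\rho\in\mathcal R_w$ with $\rho(W)\le0$ and $\rho(X_j)\le t_j$ for all $j$ satisfies $\rho(Y_k)\ge g_k(t)-\eta$ for all $k$.*

The proof is in Appendix A.1. The lotteries have two scales. Their widely spaced outcomes force the weights $\lambda$ in (2.3) to lie near a copy of $P_k$. Their largest outcomes, one for each action, then produce the maximum in (4.7). The lottery $W$ is needed only in Section 5.2.

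**Proof of Theorem 4.1(ii).** Rescale the rewards and $\varepsilon$ so that $|r_j|\le(1-\gamma)/4$. Then $\|v^*\|_\infty\le1/4$. We may assume $\varepsilon\le1$, and we put $\eta:=(1-\gamma)\varepsilon/12$.

Split each transition $j$ into a continuing copy $j'$ of probability $\gamma p_j$ and a stopping copy $j''$ of probability $(1-\gamma)p_j$. Let $g$ refer to the resulting polytopes. With $t_{j'}(v):=r_j+v_{\operatorname{succ}(j)}$ and $t_{j''}(v):=r_j$, we have $T(v)=g(t(v))$.

Apply Lemma 4.1 with $R=1$. For a state $k_0$ and a threshold $\theta$, consider the comparisons

$$X_{j'}\preceq Y_{\operatorname{succ}(j)}+r_j+\eta,\qquad X_{j''}\preceq r_j,\qquad-\tfrac12\preceq Y_k\preceq\tfrac12,\qquad\theta\preceq Y_{k_0}+\eta,\tag{4.10}$$

with tolerance $\delta:=\eta$.

Suppose that $v^*_{k_0}\ge\theta$. Take the measure $\rho\in\mathcal R_w$ of part (b) for $t=t(v^*)$ and $W=0$. By (a) and (b), $v_k^*-\eta\le\rho(Y_k)\le v_k^*$ for all $k$. Hence $\rho$ is consistent with (4.10).

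Conversely, let $\rho\in\mathcal R_p$ be $\eta$-consistent and put $u_k:=\rho(Y_k)$. The risks of the lotteries $X_{j'}$ and $X_{j''}$ are bounded by the entries of $t(u)+2\eta$, which lie in $[-1,1]$. Part (a) gives $u\le T(u)+2\eta$. For $d:=\max_k(u_k-v_k^*)$ this implies $d\le\gamma d+2\eta$. Therefore

$$\theta\le u_{k_0}+2\eta\le v^*_{k_0}+\frac{4\eta}{1-\gamma}=v^*_{k_0}+\frac\varepsilon3.$$

Each answer to FIT thus certifies either $v^*_{k_0}<\theta$ or $v^*_{k_0}\ge\theta-\varepsilon/3$. Bisection on $\theta$, for each $k_0$, completes the reduction. ■

## 5 Limits of tractability

Both reductions in this section start from 3-SAT, with $n$ variables and three distinct variables in each clause.

### 5.1 Elicitable risk measures

**Theorem 5.1** *From a 3-SAT formula one can construct in polynomial time comparisons and a number $\delta>0$, with polynomially bounded numerators and denominators, such that:*

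*(i) if the formula is satisfiable, some $l\in\mathcal L$ has $\mathrm{SR}_l(X_k)+\delta\le\mathrm{SR}_l(Y_k)$ for all $k$;*

*(ii) otherwise, no function $\rho$ on lotteries that satisfies (A), (R) and $\rho(c)=c$ for all constants $c$ is consistent.*

*Consequently, $\mathrm{FIT}(\mathcal R)$ is strongly NP-hard for every class $\mathcal R$ of normalized translation invariant measures with (A) and (R) that contains $\{\mathrm{SR}_l:l\in\mathcal L\}$.*

Part (ii) assumes neither convexity nor translation invariance. It therefore also shows that testing betweenness on finite data is NP-hard for preferences represented by certainty equivalents.

**Proof.** *Step 1: lotteries.* Put

$$N:=4(n+1),\qquad\kappa:=100N,\qquad\sigma:=1+\frac{101N}{20},\qquad u:=\frac1{480N\sigma},\qquad\delta:=\frac u{200}.$$

Then $\sigma\ge7$ and $\kappa\ge15\sigma$. Let $a:=\frac1{19N}\sum_{m=1}^N(m^2+\kappa m)$, which exceeds $1$. For $w=(w_0,\dots,w_n)\in[-2,2]^{n+1}$, define the lottery $Z(w)$ by

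$$[Z(w)]:=\frac{19}{20}[-a]+\frac1{20N}\sum_{m=1}^N[m]+\frac1{120N}\sum_{i=0}^nw_i\big([4i+4]-3[4i+3]+3[4i+2]-[4i+1]\big).$$

This is a probability law, and it is affine in $w$. Let $e_0,\dots,e_n$ be the unit vectors and put $[V_i]:=\frac12[Z(e_i-e_0/2)]+\frac12[0]$. For a clause $C$, let $e_C$ be the sum of the vectors $\pm e_i$ given by its literals. For all $i=1,\dots,n$ and all clauses $C$, we impose

$$Z(-e_0/100)\preceq0,\qquad\delta\preceq Z(e_0/100),\qquad Z(-2e_0\pm e_i)\preceq0,\tag{5.11}$$

$$Z(e_0/8+e_i/4)\preceq V_i,\tag{5.12}$$

$$\delta\preceq Z(5e_0/4+e_C).\tag{5.13}$$

*Step 2: proof of (i).* Let $z_1,\dots,z_n\in\{\pm1\}$ be a satisfying assignment and put $z_0:=1$. Set $\beta_{4i+4}:=z_i/8$ and $\beta_{4i+1}:=-z_i/8$ for $i=0,\dots,n$, and let all other $\beta_m$ be zero. Define

$$\tau_m(y):=(2m+\kappa)y-m^2+\beta_m,\qquad l(y):=\max\{y,\tau_0(y),\dots,\tau_N(y)\}.$$

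Note that $\tau_m(y)-\tau_{m'}(y)=(y-m')^2-(y-m)^2+\beta_m-\beta_{m'}$. It follows that $l(y)=y$ for $y\le0$, that $l(y)=\kappa y$ on $[0,1/4]$, and that $l=\tau_m$ within distance $1/4$ of each $m=1,\dots,N$. In particular $l\in\mathcal L$.

Third differences annihilate quadratic polynomials, and $\sum_m\beta_m=0$. Hence, for $|s|\le1/4$,

$$\mathbb E[l(Z(w)-s)]=\sigma\,(u\,w^{\mathsf T}z-s).$$

Thus $\mathrm{SR}_l(Z(w))=u\,w^{\mathsf T}z$ for every $w$ that we use. Since $e_C^{\mathsf T}z\ge-1$, the comparisons (5.11) and (5.13) hold with margin at least $\delta$.

For (5.12), we solve $\sigma\big(u(z_i-\frac12)-s\big)+l(-s)=0$. If $z_i=1$, the left lottery has risk $3u/8$, while

$$\mathrm{SR}_l(V_i)=\frac{\sigma u}{2(\sigma+1)}\ge\frac{7u}{16}.$$

If $z_i=-1$, the left lottery has risk $-u/8$, while

$$\mathrm{SR}_l(V_i)=-\frac{3\sigma u}{2(\sigma+\kappa)}\ge-\frac{3u}{32}.$$

Both margins exceed $\delta$.

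*Step 3: proof of (ii).* Suppose that such a function $\rho$ is consistent. Call $w$ accepted if $\rho(Z(w))\le0$ and rejected otherwise. By (A), (R) and (5.11), the two sets are convex and non-empty. Hence some affine function $h(w)=b+\zeta^{\mathsf T}w$, with $\zeta\neq0$, is non-positive at accepted points and non-negative at rejected points.

From (5.11) we obtain $|b|\le\zeta_0/100$ and $|\zeta_i|\le2\zeta_0-b$. So $\zeta_0>0$, and we normalize it to $1$.

Fix $i\ge1$. If $e_i-e_0/2$ is rejected, then $\zeta_i\ge\frac12-b\ge0.49$. If it is accepted, then $\rho(V_i)\le0$ by (A). In that case $e_0/8+e_i/4$ is accepted by (5.12), which gives $\zeta_i\le-\frac12-4b\le-0.46$.

Assign each variable the sign of $\zeta_i$. A false clause $C$ would have $h(5e_0/4+e_C)\le0.01+1.25-1.38<0$, contrary to (5.13). The formula is therefore satisfiable.

For the last assertion, replace each $X_k$ by $X_k+\delta$. In case (i), a shortfall measure is consistent with the new data. In case (ii), no member of $\mathcal R$ is $\delta$-consistent with them. ■

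### 5.2 Robust shortfall risk at high precision

The sets $\Lambda_w$ and $\Lambda_p$ differ only in the sign constraint on $\lambda_0$. A negative $\lambda_0$ allows a risk bound to be doubled, which the non-expansive operator (4.8) cannot do. The following lemma is proved in Appendix A.2.

**Lemma 5.1 (Doubling)** *Let $S\ge9$ and*

$$[U]:=\tfrac3{54}[3S]+\tfrac{29}{54}[S]+\tfrac{22}{54}[-2S],\qquad[V]:=\tfrac14[2S]+\tfrac34[-S].$$

*(a) If $\rho\in\mathcal R_w$ and $|\rho(U)|\le1$, then $\rho(V)\le2\rho(U)$.*

*(b) For each $x\in[0,1]$ there is an $l\in\mathcal L$ with $l(y)\le y+2y^+$ for all $y$, $\mathrm{SR}_l(U)=x$ and $\mathrm{SR}_l(V)\ge2x-3/S$.*

**Theorem 5.2** *With data and $\delta$ in binary, $\mathrm{FIT}(\mathcal R_w)$ is NP-hard.*

**Proof.** We combine two familiar devices: repeated folding of an interval (see [20]) and the two-wire encoding of negation in monotone circuits [10].

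*Step 1: a circuit.* Put $c_i:=2^{-i-2}$ and $c:=c_{n+1}$. For real $x$, let $s_1:=x-c_1$ and $s_{i+1}:=|s_i|-c_{i+1}$. Give the two literals of variable $i$ the values $\pm s_i$. Let $F(x)$ be the minimum over the clauses of the largest value of a literal in the clause.

If $F(x)>0$ for some $x$, the formula is satisfiable. Conversely, given a satisfying assignment $z$, set $s_n:=z_nc$ and $s_i:=z_i(c_{i+1}+s_{i+1})$. Backward induction gives $c\le z_is_i\le c_i-c$. Hence $x:=c_1+s_1$ lies in $[0,1/4]$ and has $F(x)\ge c$.

The numbers $a_i^\pm:=x\pm s_i$ satisfy $a_1^+=2x-c_1$, $a_1^-=c_1$ and

$$a_{i+1}^+=\max(a_i^+,a_i^-)-c_{i+1},\qquad a_{i+1}^-=\min(a_i^+,a_i^-)+c_{i+1}.$$

Add one maximum for each clause and a final minimum. We obtain a circuit with gates $1,\dots,m$ whose last gate has the value $x+F(x)$. Each gate is a maximum or a minimum of terms. Each term $j$ is a constant $d_j$ plus a *source*, which is $0$, the input $2x$, or an earlier gate.

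*Step 2: comparisons.* Every gate has the form (4.7), with one transition for each of its terms. A maximum uses one action per term, and a minimum uses a single action with the full simplex. Put $\eta:=c/(4m+4)$ and $S:=3/\eta$, and apply Lemma 4.1 with $R:=4S$. Let $Z_j$ be $0$, $V$ or $Y_k$ according to whether the source of term $j$ is $0$, the input or gate $k$. With tolerance $\delta:=\eta$, impose

$$X_j\preceq Z_j+d_j+\eta,\qquad0\preceq U\preceq\tfrac14,\qquad U\preceq Y_m-c+\eta.\tag{5.14}$$

Suppose that the formula is satisfiable. Choose $x\in[0,1/4]$ with $F(x)\ge c$, and let $t_j$ be the value of term $j$. Take $\rho$ from Lemma 4.1(b) with $W=U-x$. By (4.9), the function $l$ of Lemma 5.1(b) has $\mathrm{SR}_l(X_j)\le-1\le t_j$, so $\mathrm{SR}_l\le\rho$. Consequently $\rho(U)=x$ and $\rho(V)\ge2x-\eta$. Moreover, $\rho(Y_k)$ is at least the value of gate $k$ minus $\eta$. Thus $\rho$ is consistent with (5.14).

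Conversely, let $\rho\in\mathcal R_w$ be $\eta$-consistent and put $x:=\rho(U)\in[-\eta,1/4+\eta]$. At this $x$, all terms have values in $[-1/2,1/2]$. Lemma 5.1(a) gives $\rho(V)\le2x$. By induction and Lemma 4.1(a), $\rho(Y_k)$ is at most the value of gate $k$ plus $2k\eta$. The last comparison yields $x\le x+F(x)-c+(2m+2)\eta$. Hence $F(x)\ge c/2$, and the formula is satisfiable. ■

## 6 Conclusion

We have treated the robust shortfall measure as a model of the decision maker's own preferences. Arbitrary comparisons of lotteries can then be processed in time polynomial in the input size and $D/\delta$. For polyhedral decision problems, the resulting robust optimization problem is a linear program. Unless P = NP, no translation invariant betweenness model containing the convex shortfall measures admits such a fitting scheme. In this sense, the loss of elicitability observed in [5] is necessary for tractability.

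At high precision, the unpenalized model is NP-hard. The penalized model can be fitted in polynomial time exactly when $s$-rectangular polyhedral robust MDPs can be approximated in polynomial time. We have not measured how conservative the envelope is in practice for a decision maker who has a single loss function.

## A Proofs of Sections 4 and 5

### A.1 Proof of Lemma 4.1

*Step 1: polytopes.* Number the actions of each state $1,2,\dots$, and let $A$ be the largest number of actions. Write $a(j)$ for the action of transition $j$. Choose weights $q_{ka}$ proportional to $\lceil8/\eta\rceil^a$ with $\sum_aq_{ka}=1$. Then

$$\sum_{a'<a}q_{ka'}\le\frac\eta4\,q_{ka}.\tag{A.15}$$

For $p\in P_k$, define a vector $\lambda$, indexed by all transitions, by $\lambda_j:=q_{k,a(j)}p_j$ on $J_k$ and $\lambda_j:=0$ elsewhere. These vectors form a polytope $Q_k$. We can write

$$Q_k=\Big\{\lambda\ge0:\ \sum_j\lambda_j=1,\ B\lambda\ge b^k\Big\},\tag{A.16}$$

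where the matrix $B$ has $I\ge1$ rows and does not depend on $k$, and all entries of $B$ and $b^k$ lie in $[-1,1]$. To do so, rescale and stack the inequalities of all the $Q_k$, and set $b_i^k:=-1$ in the rows that come from other states.

We use Hoffman's error bound in its rational form [16, Theorem 10.5]. It provides a number $H$, computable in polynomial time, with the following property. A vector that violates each constraint in (A.16) by at most $\varepsilon$ lies within $\ell_1$-distance $H\varepsilon$ of $Q_k$.

*Step 2: lotteries.* Put $N:=3I+3$ and $C:=4A+3$. For $b\in[-1,1]^I$, define a measure of mass $3/4$ by

$$\nu_b:=\frac12[-4N]+\frac1{16I}\sum_{i=1}^I\Big((1+b_i)[3i-1]+2(1-b_i)[3i]+(1+b_i)[3i+1]\Big).$$

For convex $f$, the integral $\int f\,d\nu_b$ is affine and non-decreasing in $b$.

Let $U_b$ have the law $\nu_b+\frac14[N]$. The numbers $\mathbb EU_b^+\le N/2$, $\mathbb EU_b=\mathbb EU_b^+-2N$ and $\pi_{U_b}(1)\ge1$ do not depend on $b$. Moreover,

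$$\pi_{U_b}(3i)=h_i+\frac{b_i}{16I},\tag{A.17}$$

where $h_i\in[0,N]$ does not depend on $b$.

Let $H':=48I(N+1)CH$, and choose an integer of polynomial length

$$M\ge\max\Big\{R,\ 3C,\ \frac{2CH'}{\eta\min_{k,a}q_{ka}}\Big\}.$$

Put $z_a:=NM-4a$, and let $B_j$ be column $j$ of $B$. The lotteries are defined as follows.

- The law of $X_j$ is $\frac14[z_{a(j)}]$ plus the image of $\nu_{B_j}$ under $y\mapsto My$.
- The law of $Y_k$ is $\frac14\sum_aq_{ka}[z_a]$ plus the image of $\nu_{b^k}$ under $y\mapsto My-2$.

For $|t_j|\le1$, the lottery $X_j-t_j$ can be coupled within distance $C$ of $MU_{B_j}$. Likewise, for $s\in[-2,1]$, the lottery $Y_k-s$ can be coupled within distance $C$ of $MU_{b^k}$. In particular, the left side of (4.9) is at most $-MN/2+3C\le0$. This also gives $\mathbb EX_j\le-1\le t_j$, so Proposition 2.1 applies.

*Step 3: proof of (a).* Let $p\in P_k$ attain $s:=g_k(t)\in[-1,1]$, and let $\lambda\in Q_k$ correspond to $p$. Let $f$ be convex and non-decreasing. Jensen's inequality gives

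$$f(z_a-s)\le\sum_{j\in J_{ka}}p_jf(z_a-t_j)\qquad\text{for every }a.$$

Since $-2-s\le-1\le-t_j$ and $b^k\le B\lambda$, we also have

$$\int f(My-2-s)\,d\nu_{b^k}\le\int f(My-1)\,d\nu_{B\lambda}\le\sum_j\lambda_j\int f(My-t_j)\,d\nu_{B_j}.$$

Together these give $\mathbb Ef(Y_k-s)\le\sum_{j\in J_k}\lambda_j\mathbb Ef(X_j-t_j)$. Proposition 2.1, with $\lambda_0=0$, proves (a).

*Step 4: proof of (b).* By (a), $s:=\max\{\rho(Y_k),-2\}$ lies in $[-2,1]$. Proposition 2.1 provides weights $\lambda_j\ge0$ for the lotteries $X_j-t_j$, a non-negative weight for $W$, and a free weight for $0$, such that (2.3) holds at all real thresholds.

We use only the threshold $-4NM$ and thresholds at least $M$. At these, $\pi_W\le\pi_0$, so the weight of $W$ may be moved to $0$. The weight of $0$ is then $1-\omega$, where $\omega:=\sum_j\lambda_j$. The couplings of Step 2 give, for $y=-4N$ and for $y\ge1$,

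$$\pi_{U_{b^k}}(y)\le(1-\omega)(-y)^++\sum_j\lambda_j\pi_{U_{B_j}}(y)+\frac{(1+\omega)C}M.$$

Taking $y=-4N$ and using $\mathbb EU_b\le-1$ yields $\omega-1\le(1+\omega)C/M$. Hence $\omega\le2$ and $\omega-1\le3C/M$. Taking $y=1$ yields $1-\omega\le3C/M$. Taking $y=3i$ and using (A.17) yields

$$b_i^k\le(B\lambda)_i+\frac{48I(N+1)C}M.$$

There is therefore a $\lambda'\in Q_k$ with $\|\lambda-\lambda'\|_1\le H'/M$. Let $p\in P_k$ correspond to $\lambda'$, and put $\bar t_a:=\sum_{j\in J_{ka}}p_jt_j$.

Now fix an action $a$ of state $k$ and use the threshold $z_a-2$. Only the outcomes near $z_1,\dots,z_a$ exceed it, so (2.3) reads

$$\sum_{a'\le a}q_{ka'}\big(4(a-a')+2-s\big)\le\sum_{j:\,a(j)\le a}\lambda_j\big(4(a-a(j))+2-t_j\big).$$

Replacing $\lambda$ by $\lambda'$ changes the right side by at most $CH'/M\le\eta q_{ka}/2$. Thus

$$\sum_{a'\le a}q_{ka'}(\bar t_{a'}-s)\le\frac\eta2\,q_{ka}.$$

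Since $\bar t_{a'}-s\ge-2$, inequality (A.15) gives $\bar t_a-s\le\eta$. This holds for every $a$, so $s\ge g_k(t)-\eta>-2$. Hence $s=\rho(Y_k)$, which proves (b). ■

### A.2 Proof of Lemma 5.1

We have $\mathbb EU=-S/9$, $\mathbb E(U-S)^+=S/9$ and $\mathbb EV=-S/4$.

Part (a). Put $x:=\rho(U)$ and $\lambda:=9(S-x)/(4S)\ge2$. By Proposition 2.1, it suffices to verify

$$\pi_{V-2x}(y)\le\lambda\pi_{U-x}(y)+(1-\lambda)(-y)^+$$

at four points.

- At $y=3S-x$, both sides vanish.
- At $y=S-x$, both sides equal $(S-x)/4$.
- At $y=0$, the left side is $(S-x)/2$ and the right side is at least $\frac{29}{54}\lambda(S-x)$.
- At $y=-2S-x$, the right side minus the left side is $S/4+2x-\lambda(S/9+x)=9x^2/(4S)\ge0$.

Part (b). Take $l(y):=y+(1+9x/S)(y-S+x)^+$. Then $l\in\mathcal L$ and $l(y)\le y+2y^+$. Direct calculation gives $\mathbb E[l(U-x)]=0$ and $\mathbb E[l(V-2x)]=-9x^2/(4S)$. All slopes of $l$ are at least $1$, so $\mathrm{SR}_l(V)\ge2x-9x^2/(4S)\ge2x-3/S$. ■
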